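\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Lw}{\mathsf{L}}
\newcommand{\Rw}{\mathsf{R}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\spn}{\mathsf{span}}

\title{On Unbiased Low-Rank Approximation with Few Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, to within two outcomes, how well a matrix $P$ can be approximated by an unbiased random matrix $Q$ of rank at most $r$ that takes only $m$ values. Whenever $r<\mathsf{rank}(P)\leq mr$, a greedy algorithm on the singular values of $P$ computes a number $\Delta_m$ with two properties: every such $Q$ has $\E\|P-Q\|_F^2\geq\Delta_m$, and $\Delta_m$ is attained with $m+2$ equally likely outcomes. The two extra outcomes cannot be reduced to one. In particular, we find to within two the fewest outcomes needed for the minimum distortion achieved by Barnes, Cameron, and Howard. The lower bound is an elementary dimension count. The upper bound is an existence proof based on the convexity theorem for eigenvalues of Hermitian sums.
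\end{abstract}

\section{Introduction}
Fix a complex matrix $P$ of rank $N$ with singular values $d_1\geq\ldots\geq d_N>0$, put $d_i=0$ for $i>N$, and let $1\leq r<N$. An \emph{unbiased rank-$r$ approximation} of $P$ is a random matrix $Q$ with $\E[Q]=P$ whose outcomes all have rank at most $r$. Its \emph{distortion} is
\[
\E\|P-Q\|_F^2=\E\|Q\|_F^2-\|P\|_F^2 \; .
\]
Benzing et al.\ \cite{benzing} found the minimum distortion, and Barnes, Cameron, and Howard \cite{bch} attained it by sampling singular components. Their procedure always keeps $k$ \emph{heavy} components, where $k$ is the least integer with $(r-k)d_{k+1}<\sum_{i>k}d_i$. It also keeps $r-k$ random \emph{light} components, rescaled to $c=\sum_{i>k}d_i/(r-k)$. Here $d_{k+1}<c$, and $c\leq d_k$ if $k\geq1$. The minimum distortion is therefore
\[
D=\|\sigma^*\|^2-\|P\|_F^2 \; ,\qquad \sigma^*=(d_1,\ldots,d_k,c,\ldots,c)\in\mathbb{R}^r \; .
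\]

It is observed in \cite{bch} that the optimizer is far from unique, and that the set of optimizers deserves study. In this note we ask how few outcomes an optimizer can have, and what distortion is possible with fewer. The number of outcomes measures how much randomness the approximation uses. If the outcomes are equally likely, it is also the number of samples, drawn without replacement, whose average is exactly $P$. Since rank is subadditive, $m$ outcomes are impossible unless $N\leq mr$. Our main result covers every other $m$.

\begin{theorem}\label{thm:main}
Suppose that $r<N\leq mr$. Let $\sigma\in\mathbb{R}^r$ be the vector that Algorithm \ref{alg} computes from the singular values of $P$, using $O(r^3+rN)$ arithmetic operations, and let $\Delta_m=\|\sigma\|^2-\|P\|_F^2$.
\begin{itemize}
\item[(a)] Every unbiased rank-$r$ approximation with at most $m$ outcomes has distortion at least $\Delta_m$.
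\item[(b)] For every $M\geq m+2$, the matrix $P$ is the average of $M$ matrices whose nonzero singular values are $\sigma_1,\ldots,\sigma_r$. They can be taken real if $P$ is real. A uniform choice among them has distortion $\Delta_m$.
\item[(c)] In (b), $m+2$ cannot be replaced by $m+1$. For $P=\Id_{11}$, $r=4$, and $m=3$, no unbiased rank-$r$ approximation with four outcomes has distortion $\Delta_3$.
\end{itemize}
\end{theorem}

A single outcome can matter a great deal. Take $P=\diag(H,1,1,1)$ with $H\geq3$, and $r=2$. The procedure of \cite{bch} has three outcomes and distortion $D=6$. For two outcomes, Algorithm \ref{alg} gives $\sigma=(H+1,2)$, so the distortion is at least $\Delta_2=2H+2$. In this example the bound is attained with no extra outcomes, by
\[
Q=\begin{bmatrix}H&0&0&\pm\sqrt H\\0&1&\pm1&0\\0&\pm1&1&0\\ \pm\sqrt H&0&0&1\end{bmatrix}
\]
with one uniformly random sign.

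All of our results rest on one family of index sets. Write $q=m-1$ throughout. A \emph{staircase} of length $\ell$ is specified by integers $0\leq y_1\leq\ldots\leq y_\ell$ with $\ell+qy_\ell\leq r$. Its $x$-th \emph{step} consists of the $m$ indices
\begin{equation}\label{eq:step}
r+1-x-qy_x\qquad\text{and}\qquad r+y_x+q(x-1)+j\quad(j=1,\ldots,q) \; .
\end{equation}
The steps are disjoint and move outward from position $r$. We identify a staircase with the union $I$ of its steps, and call $w(I)=\sum_{i\in I}d_i$ its \emph{weight}. The empty staircase has length and weight zero.

\begin{corollary}\label{cor:exact}
Let $m_0$ be the least $m\geq2$ for which every staircase satisfies $w(I)\geq\ell c$.
\begin{itemize}
\item[(a)] The distortion $D$ cannot be attained with fewer than $m_0$ outcomes. It is attained with $M$ equally likely outcomes for every $M\geq m_0+2$.
\item[(b)] If $d_{k+1},\ldots,d_N$ are linearly independent over $\mathbb{Q}$, then an optimizer that is diagonal in the singular vector bases of $P$ has at least $N-k$ outcomes.
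\item[(c)] If $N=2r$ and $d_1\leq\frac43d_N$, then $k=0$ and $m_0\leq3$.
\end{itemize}
\end{corollary}

So for almost every matrix as in (c), optimal sampling of singular components needs $2r$ outcomes, while five suffice in every dimension. A slightly larger rank gives a bound that does not depend on the singular values.

\begin{corollary}\label{cor:slack}
Let $h\geq1$ be an integer. Every $P$ of rank $N>r$ has an unbiased rank-$(r+h)$ approximation with $\lceil N/h\rceil+3$ equally likely outcomes and distortion at most the rank-$r$ minimum $D$. If $r\geq2$, then for some $P$ of rank $N$ this cannot be done with fewer than $(N-r+1)/(h+1)$ outcomes.
\end{corollary}

The works \cite{benzing,bch} place no limit on the number of outcomes. Liu \cite{liu} constructs unbiased approximations with at most $N+1$ outcomes for a different second-moment criterion. The closest earlier results concern sums of projections. Fillmore \cite{fillmore} characterized the matrices that are such sums, and Choi and Wu \cite{choiwu} found worst-case numbers of terms, as a function of the dimension, in convex combinations of projections. Casazza et al.\ \cite{cfmwz} determined when a multiple of the identity is a sum of $m$ projections of equal rank; see also \cite{blr}. This settles the case of Corollary \ref{cor:exact}(a) in which all singular values are equal. Their spectral tetris construction is the base case of our induction, and their dualities give the example in Theorem \ref{thm:main}(c).

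For a general spectrum, the solution of Horn's problem \cite{klyachko,kt,fulton} decides exactly whether a matrix is a sum of $m$ Hermitian matrices with given spectra, through a recursively defined list of inequalities or a linear program. Our staircase inequalities are of Horn type. When $y_\ell=0$ they are of the kind found by Thompson and Freede \cite{tf}, and when $m=2$ they reflect the rule for multiplying two rectangular Schur functions \cite{stembridge}. What appears to be new is that, at the price of two outcomes, this one explicit family can replace the whole list, and that the resulting tradeoff is solved greedily.

\section{The Sampling Procedure}
As in \cite{bch}, a singular value decomposition lets us assume that $P$ is the diagonal matrix $\Lambda$ with entries $d_i$. We write $\|P\|_*=\sum_id_i$ and $t_+=\max(t,0)$.

The value $c$ can be described as the minimum of $\frac1\ell\sum_{i>r-\ell}d_i$ over $1\leq\ell\leq r$. In other words, the procedure of \cite{bch} spends $\ell$ units of rank on a tail of the singular values, and it picks the tail with the least weight per unit of rank. With $m$ outcomes, $\ell$ units of rank can cover only $m\ell$ components. We therefore replace tails by staircases, remove the staircase with the least weight per step, and repeat. When $m>N$, the nonempty staircases are just these tails padded with zeros.

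\begin{algorithm}
\caption{Singular Values of the Outcomes}
\label{alg}
\begin{algorithmic}[1]
\State {\bf given} the list $d_1\geq d_2\geq\ldots$, rank constraint $r$, number of outcomes $m$
\State $\sigma\leftarrow$ empty list
\While{$r>0$}
\State find a nonempty staircase $I$, of length $\ell$, that minimizes $w(I)/\ell$
\State prepend $\ell$ copies of $w(I)/\ell$ to $\sigma$
\State delete the entries indexed by $I$ from the list $d$, and renumber the others
\State $r\leftarrow r-\ell$
\EndWhile
\State {\bf return} $\sigma$
\end{algorithmic}
\end{algorithm}

Ties may be broken arbitrarily. To carry out line 4, let $F(x,y)$ be the least weight of a staircase of length $x$ with $y_x\leq y$, for $x+qy\leq r$. Then $F(x,y)$ is the smaller of $F(x,y-1)$ and $F(x-1,y)$ plus the weight of the step \eqref{eq:step} with $y_x=y$. The boundary values are $F(0,y)=0$ and $F(x,-1)=\infty$. With prefix sums each round takes $O(r^2+N)$ operations, and there are at most $r$ rounds.

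The outcomes will be block diagonal, with one block for each round. The block is $w(I)/\ell$ times a random orthogonal projection of rank $\ell$. Algorithm \ref{alg} computes the blocks and their scales. We prove that suitable projections exist, but we do not give a fast method for finding them.

The analysis is easier in a symmetric notation. Let $a$ and $b$ be non-increasing, non-negative sequences with finitely many nonzero terms, and write $|a|$ for the sum of the terms. A \emph{word} is an infinite string in which each of the letters $\Lw$ and $\Rw$ occurs infinitely often. Reading a word from left to right, give each $\Lw$ the next term of $a$ and the next $q$ terms of $b$. Give each $\Rw$ the next $q$ terms of $a$ and the next term of $b$. This splits $a$ into subsequences $a^\Lw,a^\Rw$, and $b$ into $b^\Lw,b^\Rw$. If the $x$-th $\Lw$ is preceded by $y_x$ copies of $\Rw$, then
\begin{equation}\label{eq:sub}
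a^\Lw_x=a_{x+qy_x} \; ,\qquad b^\Lw_j=b_{j+y_{\lceil j/q\rceil}} \; .
\end{equation}
Define
\[
\delta(a,b)=\max_{\text{words}}\left(|a^\Lw|-|b^\Lw|\right) \; .
\]
The maximum is over finitely many values. It is non-negative because a word may begin with many copies of $\Rw$. Exchanging the two letters gives
\begin{equation}\label{eq:sym}
\delta(b,a)=\max_{\text{words}}\left(|b^\Rw|-|a^\Rw|\right)=\delta(a,b)+|b|-|a| \; .
\end{equation}
The key property is that both halves of a split inherit the bound on $\delta$.

\begin{lemma}\label{lem:split}
For every word,
\[
\delta(a^\Lw,b^\Lw)\leq\delta(a,b)\qquad\text{and}\qquad\delta(a^\Rw,b^\Rw)\leq\delta(a,b)-\left(|a^\Lw|-|b^\Lw|\right) \; .
\]
\end{lemma}

\begin{proof}
Let the word correspond to the sequence $(y_x)$, and split $(a^\Lw,b^\Lw)$ by a second word corresponding to $(z_x)$. The sequence $v_x=z_x+y_{x+qz_x}$ is non-decreasing and unbounded, so it defines a third word. By \eqref{eq:sub}, whenever $\lceil j/q\rceil=x$ we have
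\[
a^\Lw_{x+qz_x}=a_{x+qv_x} \; ,\qquad b^\Lw_{j+z_x}=b_{j+z_x+y_{\lceil(j+z_x)/q\rceil}}\geq b_{j+v_x} \; ,
\]
where the inequality holds because $\lceil(j+z_x)/q\rceil\leq x+qz_x$. So the value of the second word on $(a^\Lw,b^\Lw)$ is at most the value of the third word on $(a,b)$. This is the first claim. With the letters exchanged it reads $\delta(b^\Rw,a^\Rw)\leq\delta(b,a)$. Applying \eqref{eq:sym} to both sides gives the second claim.
\end{proof}

To connect words with staircases, fix a threshold $\tau\geq0$ and consider the pair
\begin{equation}\label{eq:pair}
a_i=(\tau-d_{r+1-i})_+\quad(i\leq r) \; ,\qquad a_i=0\quad(i>r) \; ,\qquad b_j=d_{r+j} \; .
\end{equation}
We claim that
\begin{equation}\label{eq:phi}
\delta(a,b)=\varphi(\tau):=\max_I\left(\tau\ell-w(I)\right) \; ,
\end{equation}
where the empty staircase is allowed. Given a word, the letters $\Lw$ that receive a positive term of $a$ form a staircase with $\tau\ell-w(I)\geq|a^\Lw|-|b^\Lw|$. Conversely, given a staircase, take a word that begins according to $y_1,\ldots,y_\ell$ and then has so many copies of $\Rw$ that every later $\Lw$ receives only zeros. We call this a \emph{word of} $I$. It satisfies $|a^\Lw|-|b^\Lw|\geq\tau\ell-w(I)$, which proves \eqref{eq:phi}. Note that for a word of $I$, the pair $(a^\Rw,b^\Rw)$ is the pair \eqref{eq:pair} for the list with $I$ deleted and rank $r-\ell$.

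\begin{lemma}\label{lem:alg}
If $r<N\leq mr$, then Algorithm \ref{alg} deletes every positive $d_i$, so that $\sum_i\sigma_i=\|P\|_*$. Moreover, every $\sigma_i$ is positive, and for every $\tau\geq0$,
\begin{equation}\label{eq:key}
\sum_{i=1}^r(\sigma_i-\tau)_+\leq\max_I\Big(\|P\|_*-w(I)-\tau(r-\ell)\Big) \; .
\end{equation}
The maximum is over the staircases of the original list, including the empty one.
\end{lemma}

\begin{proof}
A round deletes exactly $\ell$ of the first $r$ entries. So the first $r$ entries of the current list, for the current $r$, are always positive, and hence so is each $\sigma_i$.

Next we show that the list always has at most $mr$ positive entries. If a round deletes only positive entries, both quantities drop by $m\ell$. Otherwise the entries from index $\max I=r+y_\ell+q\ell$ onward are zero. Then at most $(r-\ell)+y_\ell\leq2(r-\ell)\leq m(r-\ell)$ positive entries survive. In particular none remain when $r=0$.

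Let round $t=1,\ldots,T$ remove a staircase of length $\ell_t$ and weight $\ell_tc_t$. Let $\varphi_t$ be the function \eqref{eq:phi} at the start of that round, with $\varphi_{T+1}=0$. By the choice in line 4, $\varphi_t(\tau)=0$ exactly when $\tau\leq c_t$. The second part of Lemma \ref{lem:split} gives
\[
\varphi_t(\tau)\geq\varphi_{t+1}(\tau)+\ell_t(\tau-c_t) \; .
\]
Taking $\tau=c_t$ shows that $c_1\leq\ldots\leq c_T$. Summing over the rounds with $c_t\leq\tau$, and using $\varphi_t\geq0$, gives $\varphi_1(\tau)\geq\sum_i(\tau-\sigma_i)_+$. Now add $\|P\|_*-\tau r=\sum_i(\sigma_i-\tau)$ to both sides.
\end{proof}

It remains to find the projections. We use the following consequence of the solution of Horn's problem \cite{klyachko,kt}.

\medskip\noindent{\bf Convexity theorem.} \emph{Fix $n$ and $M$. Consider the tuples formed by the non-increasing eigenvalue lists of $n\times n$ Hermitian matrices $A_1,\ldots,A_M$ and of their sum. The set of these tuples is convex, and each of them also arises from real symmetric matrices.}

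\medskip\noindent For $M=2$ this follows from \cite[Theorems 1 and 3]{fulton}, and the general case follows by applying that case to the partial sums.

We begin with multiples of the identity. This case is due to \cite{cfmwz}, and we include a proof for completeness.

\begin{lemma}\label{lem:flat}
If $0<\rho<n\leq m\cdot\min(\rho,n-\rho)$ and $M\geq m+2$, then $\frac\rho n\Id_n$ is the average of $M$ real orthogonal projections of rank $\rho$.
\end{lemma}

\begin{proof}
By passing to complementary projections we may assume that $\lambda=n/\rho$ lies in $[2,m]$. We build a $\rho\times n$ matrix $A$ with unit columns. For $1\leq i<\rho$ put $\theta_i=i\lambda-\lfloor i\lambda\rfloor$, and let columns $\lfloor i\lambda\rfloor+1$ and $\lfloor i\lambda\rfloor+2$ be
\[
\sqrt{\theta_i/2}\;e_i\pm\sqrt{1-\theta_i/2}\;e_{i+1} \; .
\]
These pairs are disjoint because $\lambda\geq2$. Every other column is $e_i$, where $i-1$ is the number of pairs preceding it.

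The rows of $A$ are orthogonal with squared norm $\lambda$, and each is supported on at most $\lceil\lambda\rceil+2\leq M$ consecutive columns. So $\Pi=A^*A/\lambda$ is a projection of rank $\rho$ with diagonal entries $\rho/n$, and $\Pi_{ij}=0$ when $|i-j|\geq M$. Let $\zeta=e^{2\pi\sqrt{-1}/M}$. Averaging the conjugates of $\Pi$ by the first $M$ powers of $\diag(\zeta,\ldots,\zeta^n)$ removes all of the other off-diagonal entries. The convexity theorem supplies real projections.
\end{proof}

Now let $p\in[0,1]^n$ be non-increasing with integer sum $\rho$. Its \emph{pair} is $a=(1-p_\rho,\ldots,1-p_1,0,\ldots)$ and $b=(p_{\rho+1},\ldots,p_n,0,\ldots)$, so that $|a|=|b|$. Call $p$ \emph{admissible} if $\delta(a,b)=0$.

\begin{proposition}\label{prop:proj}
If $p$ is admissible and $M\geq m+2$, then $\diag(p)$ is the average of $M$ real orthogonal projections of rank $\rho$.
\end{proposition}

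\begin{proof}
We use induction on $n$, the cases $\rho=0$ and $\rho=n$ being trivial. For fixed $n$ and $\rho$ the admissible vectors form a polytope, because each word imposes one of finitely many linear inequalities $|a^\Lw|\leq|b^\Lw|$. By the convexity theorem we may assume that $p$ is a vertex.

If $p_1=1$ or $p_n=0$, then deleting that entry leaves the pair unchanged, and the induction hypothesis applies. So assume that $0<p_i<1$ for all $i$.

Suppose that some word has $0<|a^\Lw|=|b^\Lw|<|a|$. It splits $p$ into two shorter vectors. If the $\Lw$ part contains $\rho'$ of the first $\rho$ entries of $p$, then its sum is $\rho'-|a^\Lw|+|b^\Lw|=\rho'$, and so its pair is $(a^\Lw,b^\Lw)$. Likewise the other part has sum $\rho-\rho'$ and pair $(a^\Rw,b^\Rw)$. Both parts are admissible by Lemma \ref{lem:split}. By induction each is an average of $M$ projections, and we take direct sums term by term.

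Otherwise, a word can give equality only if the letters $\Lw$ receive all or none of the entries of $p$, and those equalities hold identically. If $p_i>p_{i+1}$ for some $i$, we could add $\epsilon/i$ to the first $i$ entries and subtract $\epsilon/(n-i)$ from the others. The result would be admissible for small $\epsilon$ of either sign, which is impossible at a vertex. Hence all entries of $p$ equal $\rho/n$.

A word consisting of one $\Lw$ followed by many copies of $\Rw$ gives $a_1\leq b_1+\ldots+b_q$, and so $n-\rho\leq q\rho$. By \eqref{eq:sym} we also have $\delta(b,a)=0$, and so $\rho\leq q(n-\rho)$. Lemma \ref{lem:flat} now applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Consider a round that removes a staircase $I$ of length $\ell$, and put $\tau=w(I)/\ell$. Dropping the last step leaves a staircase of weight at least $(\ell-1)\tau$, so the last step has weight at most $\tau$. That step contains the largest deleted entry. Hence the positive deleted entries, divided by $\tau$, form a vector $p$ with entries in $[0,1]$ and sum $\ell$.

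Split the pair \eqref{eq:pair} of the current list by a word of $I$. The pair of $p$ is $(a^\Lw,b^\Lw)/\tau$, and by Lemma \ref{lem:split},
\[
\delta(a^\Lw,b^\Lw)\leq\delta(a,b)=\varphi(\tau)=0 \; .
\]
So $p$ is admissible. By Proposition \ref{prop:proj}, the deleted block of $\Lambda$ is the average of $M$ matrices, each of which is $\tau$ times a real projection of rank $\ell$. By Lemma \ref{lem:alg} these blocks cover all of the positive $d_i$. Let the $j$-th outcome be the direct sum of the $j$-th matrices from all of the rounds, and undo the singular value decomposition.
\end{proof}

\section{Matching Lower Bound}
We now show that each staircase constrains every approximation with $m$ outcomes. The idea is to find a subspace that carries little of the weight of $\Lambda$, but that meets the column space of every outcome in $\ell$ dimensions.

\begin{lemma}\label{lem:subspace}
Let $I\subseteq\{1,\ldots,n\}$ be a nonempty staircase of length $\ell$, and let $V_1,\ldots,V_m\subseteq\C^n$ be subspaces of dimension $r$. There is a subspace $W$ of dimension $m\ell$ such that
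\begin{equation}\label{eq:W}
\dim(W\cap V_j)\geq\ell\quad\text{for all }j \; ,\qquad
\dim\big(W\cap\spn(e_i,\ldots,e_n)\big)\geq|I\cap[i,n]|\quad\text{for all }i \; .
\end{equation}
\end{lemma}

\begin{proof}
The conditions \eqref{eq:W} are closed and Grassmannians are compact, so it is enough to treat a dense set of tuples $(V_j)$. We may therefore assume that each $V_j$ is a graph $\{(u,X_ju):u\in\C^r\}$ in $\C^r\oplus\C^{n-r}$. Put $Y_j=X_j-X_m$ for $j=1,\ldots,q$.

We choose nonzero vectors $u_1,\ldots,u_\ell\in\C^r$ and $z_1,\ldots,z_{n-r-q\ell}\in\C^{n-r}$ one at a time. The order is such that exactly $y_x$ of the $z$'s precede $u_x$. Let $x_y$ be the number of $u$'s that precede $z_y$.
\begin{itemize}
\item Choose $u_x$ supported on the last $x+qy_x$ coordinates of $\C^r$. Make it orthogonal to the earlier $u$'s, and to $Y_j^*z_y$ for every $j$ and every earlier $z_y$. These are $x-1+qy_x$ linear conditions.
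\item Choose $z_y$ supported on the first $y+qx_y$ coordinates of $\C^{n-r}$. Make it orthogonal to the earlier $z$'s, and to $Y_ju_x$ for every $j$ and every earlier $u_x$. These are $y-1+qx_y$ linear conditions.
\end{itemize}
In both cases there is a nonzero solution. Let $Z\subseteq\C^{n-r}$ be the orthogonal complement of the $z$'s. It has dimension $q\ell$ and contains every $Y_ju_x$. Set
\[
W=\spn\{(u_x,X_mu_x):1\leq x\leq\ell\}+(0\oplus Z) \; .
\]
Then $\dim W=m\ell$, and $W$ contains every $(u_x,X_ju_x)$. This gives the first condition.

For the second, note from \eqref{eq:step} that the numbers $r+y+qx_y$ are exactly the indices in $(r,n]$ that lie outside $I$. If $i>r$, the only $z_y$ that impose a condition on $\spn(e_i,\ldots,e_n)$ are those with $r+y+qx_y\geq i$. So $0\oplus Z$ meets this span in dimension at least $|I\cap[i,n]|$. If $i\leq r$, the span contains $0\oplus Z$, together with each $(u_x,X_mu_x)$ for which $r+1-x-qy_x\geq i$.
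\end{proof}

For a random matrix $Q$ of rank at most $r$, let $\bar s_i$ be the expectation of its $i$-th largest singular value. By Jensen's inequality, $\E\|Q\|_F^2\geq\|\bar s\|^2$.

\begin{proposition}\label{prop:lower}
If $Q$ is an unbiased rank-$r$ approximation with at most $m$ outcomes, then every staircase $I$ of length $\ell$ satisfies
\begin{equation}\label{eq:lower}
\sum_{i=1}^{r-\ell}\bar s_i\geq\|P\|_*-w(I) \; .
\end{equation}
\end{proposition}

\begin{proof}
For $\ell=0$ this is the convexity of the nuclear norm. Otherwise, pad all of the matrices with zeros so that they are $n\times n$ with $n\geq\max I$. List the outcomes as $Q_1,\ldots,Q_m$, with repetition if necessary. Let $V_j$ be an $r$-dimensional subspace containing the column space of $Q_j$. Take $W$ from Lemma \ref{lem:subspace}, and let $\Pi$ be the orthogonal projection onto $W^\perp$.

The matrix $\Pi Q_j$ has rank at most $r-\ell$, and its singular values are at most those of $Q_j$. So $|\tr(\Pi Q_j)|$ is at most the sum of the $r-\ell$ largest singular values of $Q_j$. Taking expectations gives $\tr(\Pi\Lambda)\leq\sum_{i\leq r-\ell}\bar s_i$.

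To bound this trace from below we use the argument of Hersch and Zwahlen \cite{hz}. Going through $i\in I$ in decreasing order, \eqref{eq:W} lets us pick a unit vector $f_i\in W\cap\spn(e_i,\ldots,e_n)$ orthogonal to those already picked. These vectors form an orthonormal basis of $W$, and $f_i^*\Lambda f_i\leq d_i$. Hence $\tr(\Pi\Lambda)\geq\|P\|_*-w(I)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Fix $\tau\geq0$ and let $I$ attain the maximum in \eqref{eq:key}. By \eqref{eq:lower},
\[
\sum_{i=1}^r(\sigma_i-\tau)_+\leq\|P\|_*-w(I)-\tau(r-\ell)\leq\sum_{i=1}^{r-\ell}(\bar s_i-\tau)\leq\sum_{i=1}^r(\bar s_i-\tau)_+ \; .
\]
Since $\int_0^\infty(t-\tau)_+\,d\tau=t^2/2$ for $t\geq0$, integrating over $\tau$ gives $\|\sigma\|^2\leq\|\bar s\|^2\leq\E\|Q\|_F^2$.
\end{proof}

\section{Matching the Minimum Distortion}
We finish with the two corollaries and the example in Theorem \ref{thm:main}(c). Two observations will be used more than once.

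The first comes from the lower bound in \cite{benzing,bch}. Let $\Lambda'$ be $\Lambda$ with every light singular value replaced by $c$. An unbiased $Q$ has distortion $\E\|Q-\Lambda'\|_F^2-\|\Lambda-\Lambda'\|_F^2$, and it is shown in \cite{bch} that $D$ is the value obtained when every outcome is a best rank-$r$ approximation of $\Lambda'$. Hence \emph{every outcome of an optimizer is a best rank-$r$ approximation of $\Lambda'$.}

The second is a simple test for admissibility.

\begin{lemma}\label{lem:test}
Suppose that $|a|=|b|$, and that $a_i\leq qb_j$ and $b_j\leq qa_i$ whenever $a_i$ and $b_j$ are both nonzero. Then $\delta(a,b)=0$.
\end{lemma}

\begin{proof}
Fix a word. If every $\Lw$ that receives a nonzero term of $a$ also receives $q$ nonzero terms of $b$, then $|a^\Lw|\leq|b^\Lw|$. Otherwise some $\Lw$ receives a nonzero term of $a$ and a zero term of $b$. Every $\Rw$ that receives a nonzero term of $b$ precedes this $\Lw$, and so it receives $q$ nonzero terms of $a$. Then $|b^\Rw|\leq|a^\Rw|$, which is the same inequality.
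\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
(a) Let $Q$ have at most $m$ outcomes, and suppose that some staircase has $w(I)=\ell c-v$ with $v>0$. By convexity of the Ky Fan norms, $\sum_{i\leq j}(\bar s_i-\sigma_i^*)\geq0$ for $j\leq k$ and for $j=r$. Summation by parts then gives $\langle\sigma^*,\bar s-\sigma^*\rangle\geq0$. Every entry of $\sigma^*$ is at least $c$, and the entries sum to $\|P\|_*$, so \eqref{eq:lower} gives $\sum_{i\leq r-\ell}(\bar s_i-\sigma^*_i)\geq v$. Therefore
\[
\E\|P-Q\|_F^2-D\geq\|\bar s\|^2-\|\sigma^*\|^2\geq\|\bar s-\sigma^*\|^2\geq\frac{v^2}{r}>0 \; .
\]
So an optimizer has at least $m_0$ outcomes. This also shows that $m_0$ is finite, since the optimizer of \cite{bch} has finitely many.

For the converse, the vector $p=(d_{k+1},\ldots,d_N)/c$ has sum $r-k$, and its pair is the pair \eqref{eq:pair} with $\tau=c$, divided by $c$. By \eqref{eq:phi} it is admissible for $m=m_0$. Apply Proposition \ref{prop:proj}, multiply the projections by $c$, and add the heavy components to every outcome. Each outcome then has singular values $\sigma^*$.

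(b) In a diagonal best rank-$r$ approximation of $\Lambda'$, each light entry is $0$ or $c$. So each of the numbers $d_{k+1}/c,\ldots,d_N/c$ is a sum of outcome probabilities. These numbers are linearly independent over $\mathbb{Q}$, so there are at least $N-k$ outcomes.

(c) The numbers $p_i=rd_i/\|P\|_*$ lie in $[\frac38,\frac23]$. Hence $k=0$, and the nonzero terms of the pair of $p$ lie in $[\frac13,\frac23]$. Apply Lemma \ref{lem:test} with $q=2$, and then \eqref{eq:phi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Here $k=0$ and $c=\frac{11}4$. The nonzero terms of the pair \eqref{eq:pair} with $\tau=c$ are $a_i=\frac74$ and $b_j=1$, so Lemma \ref{lem:test} applies with $q=2$. Thus the first round of Algorithm \ref{alg} has $w(I)/\ell\geq c$, and so do the later rounds, by the proof of Lemma \ref{lem:alg}. Since $\sum_i\sigma_i=11$, we get $\sigma=\sigma^*$ and $\Delta_3=D$.

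Every outcome of an optimizer is a best rank-4 approximation of $c\,\Id_{11}$, so it is $c$ times a projection of rank 4. Four outcomes would express $\frac4{11}\Id_{11}$ as a convex combination of four such projections. Applying the convexity theorem to the cyclic shifts of the weights, we may take the weights to be equal.

We rule this out with the dualities of \cite{cfmwz}. Let the columns of the $11\times16$ matrix $A$ be orthonormal bases for the four ranges, so that $AA^*=\frac{16}{11}\Id_{11}$. Then $\Id_{16}-\frac{11}{16}A^*A$ is a projection of rank 5 whose four diagonal blocks are $\frac5{16}\Id_4$. Factor it as $B^*B$, where $B=[B_1\;B_2\;B_3\;B_4]$ is $5\times16$ and $BB^*=\Id_5$. The matrices $\frac{16}5B_jB_j^*$ are rank-4 projections in $\C^5$. Their complements are four matrices of rank one that sum to $\frac45\Id_5$, which is impossible.
\end{proof}

In this example $m_0=3$, so the upper end of Corollary \ref{cor:exact}(a) is attained. The lower end is attained whenever $r=1$, since then $m_0=N$ and the procedure of \cite{bch} has $N$ outcomes.

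\begin{proof}[Proof of Corollary \ref{cor:slack}]
Put $r'=r+h$. If $r'\geq N$, take $Q=P$. Otherwise let $q=\lceil N/h\rceil$, and run Algorithm \ref{alg} with rank $r'$ and $m=q+1$ to obtain $\sigma$. The symbols $c$ and $\sigma^*$ still refer to rank $r$, and we extend $\sigma^*$ by zeros. We claim that every staircase for rank $r'$ satisfies
\begin{equation}\label{eq:slack}
\sum_{i\notin I}d_i\leq\sum_{i=1}^{r'-\ell}\sigma^*_i \; .
\end{equation}
Given this, \eqref{eq:key} yields $\sum_i(\sigma_i-\tau)_+\leq\sum_i(\sigma^*_i-\tau)_+$ for all $\tau\geq0$. Integrating gives $\|\sigma\|\leq\|\sigma^*\|$, and Theorem \ref{thm:main}(b) with $M=q+3$ proves the first statement.

If $\ell\leq h$, the right side of \eqref{eq:slack} is $\|P\|_*$. So let $\ell>h$, and put $y=y_{h+1}$. Since $qh\geq N$, at most $y$ indices in $(r',N]$ lie outside $I$, and they contribute at most $yd_{r'+1}$. Let $J$ be the set of indices in $[1,r']$ that lie outside $I$, so that $|J|=r'-\ell<r$. The numbers $\gamma_i=(c-d_i)_+$ are non-decreasing, and $\sigma_i^*=d_i+\gamma_i=\max(d_i,c)$ for $i\leq r$. It follows that
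\[
\sum_{i\in J}d_i\leq\sum_{i=1}^{r'-\ell}\sigma_i^*-\sum_{i\in J}\gamma_i \; ,\qquad\sum_{i=1}^r\gamma_i=\sum_{i>r}d_i\geq hd_{r'+1} \; .
\]
The smallest index of step $h+1$ is $r-qy\geq1$, and $J$ contains $qy$ indices larger than it. Hence
\[
\sum_{i\in J}\gamma_i\geq\sum_{i=r-qy+1}^r\gamma_i\geq\frac{qy}r\,hd_{r'+1}\geq yd_{r'+1} \; ,
\]
which proves \eqref{eq:slack}.

For the second statement, let $P$ have $r-1$ singular values equal to $H>1$ and $N-r+1$ equal to one. Keeping the large components and sampling one of the others shows that $D\leq N^2$. Suppose that $Q$ is an unbiased rank-$r'$ approximation with $m$ outcomes, where $m(h+1)<N-r+1$. Then $r'<N$, so $m\geq2$. The staircase for rank $r'$ with $\ell=h+1$ and $y_\ell=0$ has weight $m(h+1)$, so \eqref{eq:lower} gives $\sum_{i\leq r-1}\bar s_i\geq(r-1)H+1$. By the Cauchy--Schwarz inequality, $\E\|Q\|_F^2\geq(r-1)H^2+2H$. The distortion is therefore at least $2H-N$, which exceeds $D$ when $H$ is large.
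\end{proof}

\begin{thebibliography}{99}
\bibitem{bch} L.~P. Barnes, S.~Cameron, and B.~Howard, ``On unbiased low-rank approximation with minimum distortion,'' arXiv:2505.09647, 2025.
\bibitem{benzing} F.~Benzing, M.~M. Gauy, A.~Mujika, A.~Martinsson, and A.~Steger, ``Optimal Kronecker-sum approximation of real time recurrent learning,'' in \emph{International Conference on Machine Learning}, 2019, pp. 604--613.
\bibitem{blr} M.~Bownik, K.~Luoto, and E.~Richmond, ``A combinatorial characterization of tight fusion frames,'' arXiv:1112.3060, 2011.
\bibitem{cfmwz} P.~G. Casazza, M.~Fickus, D.~G. Mixon, Y.~Wang, and Z.~Zhou, ``Constructing tight fusion frames,'' \emph{Applied and Computational Harmonic Analysis}, vol.~30, 2011.
\bibitem{choiwu} M.-D. Choi and P.~Y. Wu, ``Convex combinations of projections,'' \emph{Linear Algebra and its Applications}, vol.~136, 1990.
\bibitem{fillmore} P.~A. Fillmore, ``On sums of projections,'' \emph{Journal of Functional Analysis}, vol.~4, 1969.
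\bibitem{fulton} W.~Fulton, ``Eigenvalues, invariant factors, highest weights, and Schubert calculus,'' \emph{Bulletin of the American Mathematical Society}, vol.~37, 2000. arXiv:math/9908012.
\bibitem{hz} J.~Hersch and B.~Zwahlen, ``\'Evaluations par d\'efaut pour une somme quelconque de valeurs propres $\gamma_k$ d'un op\'erateur $C=A+B$ \`a l'aide de valeurs propres $\alpha_i$ de $A$ et $\beta_j$ de $B$,'' \emph{Comptes Rendus de l'Acad\'emie des Sciences Paris}, vol.~254, 1962.
\bibitem{klyachko} A.~A. Klyachko, ``Stable bundles, representation theory and Hermitian operators,'' \emph{Selecta Mathematica}, vol.~4, 1998.
\bibitem{kt} A.~Knutson and T.~Tao, ``The honeycomb model of $GL_n(\C)$ tensor products I: proof of the saturation conjecture,'' \emph{Journal of the American Mathematical Society}, vol.~12, 1999.
\bibitem{liu} K.~Liu, ``Unbiased low-rank approximation for repeated matrix-vector multiplication: stability and optimal sampling,'' arXiv:2611.00787, 2026.
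\bibitem{stembridge} J.~R. Stembridge, ``Multiplicity-free products of Schur functions,'' \emph{Annals of Combinatorics}, vol.~5, 2001.
\bibitem{tf} R.~C. Thompson and L.~J. Freede, ``On the eigenvalues of sums of Hermitian matrices,'' \emph{Linear Algebra and its Applications}, vol.~4, 1971.
\end{thebibliography}

\end{document}
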